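# A Single-Potential Proof of Dynamic Regret Bounds for Adversarial MDPs with Unknown Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic MDPs with an unknown transition and adversarial losses that are revealed after each episode. Li, Zhao, and Zhou (2024a) give dynamic regret bounds with optimal dependence on the number of episodes $K$ and the path length $\bar P_K$ of the compared policies, for a learner that does not know $\bar P_K$. Their method combines clipped mirror descent learners through a meta-algorithm. We prove the same guarantee, including its logarithmic factors, by tracking one potential through three elementary inequalities. Our learner splits its occupancy measure into one piece per step size and constrains only the sum of the pieces. This removes both the meta-algorithm and the clipping. We then derive their upper bounds for tabular, linear and linear mixture MDPs from one least-squares argument.

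## Introduction

In an adversarial Markov decision process (MDP), a learner picks a policy $\pi_k$ in each of $K$ episodes while the losses change arbitrarily. Write $L_k(\pi)$ for the expected loss of policy $\pi$ in episode $k$. The *dynamic regret* against policies $\pi_1^c,\dots,\pi_K^c$ is

$$\text{D-Reg}_K=\sum_{k=1}^K\big(L_k(\pi_k)-L_k(\pi_k^c)\big).$$

These policies may be chosen in hindsight. The learner therefore cannot tune its step size to the path length $\bar P_K$ of their occupancy measures.

Li, Zhao, and Zhou (2024a), henceforth LZZ, address this problem when the transition is also unknown. Suppose there are $S$ states, $A$ actions, $H$ steps per episode and $T=HK$ steps in all. Their main result, Theorem 1, turns any valid confidence sets for the transition into a learner satisfying

$$\text{D-Reg}_K\le\sum_{k=1}^K\|q_k-\hat q_k\|_1+\mathcal O\Big(\sqrt{T\big(H\log(S^2A)+\bar P_K\log T\big)}\Big).\tag{1}$$

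Here $\hat q_k$ is the occupancy measure the learner plans, and $q_k$ is the one its policy actually has. They bound the first term separately for three classes of MDPs.

The existing route to (1) goes through a two-layer ensemble. It needs a dynamic regret bound for mirror descent on a clipped set, a way to move the comparators into that set, and a second regret bound for the meta-algorithm that selects the step size.

We replace these three steps with one telescoping sum. The learner writes $\hat q_k$ as a sum of nonnegative vectors, each updated with its own step size. The pieces need not be occupancy measures, and they need not be normalized. A comparator is then feasible when placed entirely in any one piece, so the step size can be chosen at the end of the analysis. The proof uses no regret bound from elsewhere.

For the first term of (1), we use one estimator in all three classes. A single sum of squared widths controls both its confidence radius and its cumulative error, and each class takes only a few further lines.

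We prove the guarantee (1) for a different learner from that of LZZ. Some change is necessary, because their clipped learner can have linear regret when a transition is rare (Remark 2). Their lower bounds are separate statements, and we do not revisit them.

After reviewing related work and fixing notation, we prove the general theorem, analyze the estimator, and treat the three classes in turn.

## Related Work

**RL with Adversarial Losses.** Zimin and Neu (2013) apply entropic mirror descent to occupancy measures. Rosenberg and Mansour (2019) extend this to unknown transitions, using confidence sets in the style of Jaksch, Ortner, and Auer (2010). We use their decision sets and their layer-by-layer comparison of occupancy measures. For static regret, sharper dependence on $S$ is now available; see Li and Tsuchiya (2026).

**Dynamic Regret.** Zhao, Li, and Zhou (2022) bring the ensemble of Zhang, Lu, and Zhou (2018) to MDPs with known transition, and LZZ build on that analysis. Li, Zhao, and Zhou (2024b) keep the same ensemble. With variance-aware regression, they remove the polynomial dependence on $S$ for linear mixture MDPs, a refinement we do not pursue. Wang et al. (2026) give a simple reduction from dynamic to switching regret. It concerns Euclidean path length and takes a switching-regret learner as given.

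**Multiple Step Sizes.** Our update combines Prod (Cesa-Bianchi, Mansour, and Stoltz 2007), fixed share (Herbster and Warmuth 1998; Cesa-Bianchi et al. 2012) and weighted entropy (Bubeck et al. 2017). The closest idea is due to Chen, Luo, and Wei (2021). They note in a footnote that a two-layer expert algorithm can be flattened by giving copies of each expert different step sizes, and omit the details because this does not extend to general online linear optimization. We carry out the flattening for changing convex sets of occupancy measures.

Koolen and van Erven (2015) use Prod with many step sizes on combinatorial polytopes, with a separate projection for each step size. Jacobsen and Cutkosky (2022) sum iterates over step sizes in unconstrained domains.

**Transition Estimation.** Our confidence lemma adapts the recursion of Dani, Hayes, and Kakade (2008) to vector-valued observations. Li, Zhao, and Zhou (2024c) also regress on all next states in linear mixture MDPs.

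## Problem Setup

**Episodic Adversarial MDPs.** The states form disjoint layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ of sizes $S_1,\dots,S_{H+1}$, with $S_1=S_{H+1}=1$. In particular $H<S$. An unknown kernel $\mathbb P$ leads from each layer to the next. In episode $k$ the learner runs $\pi_k$, observes its trajectory $(s_{k,h},a_{k,h})_h$, and then sees the whole loss function $\ell_k(s,a)\in[0,1]$. Losses may depend on earlier episodes. We assume $K\ge2$ and fix a failure probability $\zeta\in(0,1)$.

**Occupancy Measure.** Let $n=\sum_hS_hAS_{h+1}\le S^2A$ be the number of triples $(s,a,s')$ joining consecutive layers. The vector $q^{\mathbb P,\pi}\in[0,1]^n$ lists the probability that $\pi$ traverses each triple. Let $\Delta$ be the polytope of nonnegative flows of unit mass from the first layer to the last, and put $\Delta(\mathbb P)=\{q^{\mathbb P,\pi}:\pi\text{ a policy}\}$. The coordinates of every $q\in\Delta$ sum to $H$.

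Write $q(s,a)=\sum_{s'}q(s,a,s')$. Let $\pi^q(a|s)\propto q(s,a)$, taken uniform at states of zero mass. By induction over the layers, $q=q^{\mathbb P',\pi^q}$ for every kernel $\mathbb P'$ such that $q(s,a,\cdot)=q(s,a)\mathbb P'(\cdot|s,a)$ for all $(s,a)$.

Following LZZ, we set $\|q-q'\|_1=\sum_{s,a}|q(s,a)-q'(s,a)|$. On $\Delta(\mathbb P)$ this equals the $\ell_1$ distance over triples.

**Dynamic Regret.** Put $q_k=q^{\mathbb P,\pi_k}$, $q_k^c=q^{\mathbb P,\pi_k^c}$ and $\ell_k(s,a,s')=\ell_k(s,a)$. Then

$$\text{D-Reg}_K=\sum_{k=1}^K\langle q_k-q_k^c,\ell_k\rangle,\qquad \bar P_K=\sum_{k=2}^K\|q_k^c-q_{k-1}^c\|_1.$$

Products, quotients and logarithms of vectors are coordinatewise, with $0\log0=0$.

## A General Framework

**Transition Estimation.** Before episode $k$, an estimator supplies a nonempty closed convex set $\mathcal Q_k\subseteq\Delta$. We call it *valid* if it contains $\Delta(\mathbb P)$. Any confidence set $\mathcal P_k$ containing $\mathbb P$ gives a valid set, namely the closed convex hull of the occupancy measures of its kernels. The sets need not be nested.

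**Policy Update.** Let $N=\lceil\frac12\log_2K\rceil$ and $\eta_i=2^{-i}$ for $i\in[N]$. The learner stores an array $y_k=(y_{k,1},\dots,y_{k,N})$ of positive vectors in $\mathbb R^n$. It projects this array so that the sum of the pieces is feasible:

$$x_k=\arg\min\Big\{\sum_{i=1}^N\frac1{\eta_i}\Big\langle x_i,\ \log\frac{x_i}{y_{k,i}}-\mathbf 1\Big\rangle\ :\ x\ge0,\ \sum_{i=1}^Nx_i\in\mathcal Q_k\Big\}.\tag{2}$$

This minimizes a continuous, strictly convex function over a compact convex set. After seeing the loss, the learner sets

$$y_{k+1,i}=x_{k,i}\,(\mathbf 1-\eta_i\ell_k)+\frac{\mathbf 1}{nK}.\tag{3}$$

> **Algorithm 1**
>
> Set $y_{1,i}=\mathbf 1/n$ for all $i\in[N]$. For $k=1,\dots,K$:
>
> 1. Obtain $\mathcal Q_k$ and compute $x_k$ by (2).
> 2. Put $\hat q_k=\sum_ix_{k,i}$ and run $\pi_k=\pi^{\hat q_k}$.
> 3. Observe $\ell_k$ and compute $y_{k+1}$ by (3).

**Theorem 1.** *If every $\mathcal Q_k$ is valid, then for all sequences of compared policies simultaneously, Algorithm 1 satisfies*

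$$\text{D-Reg}_K\le\sum_{k=1}^K\|q_k-\hat q_k\|_1+11\sqrt{TC},\qquad C=H+H\log n+\bar P_K\log(nK).$$

*Proof.* Write $u_k=q_k^c$ and $u_{K+1}=u_K$. Since $\langle q_k-\hat q_k,\ell_k\rangle\le\|q_k-\hat q_k\|_1$, it suffices to bound $\sum_k\langle\hat q_k-u_k,\ell_k\rangle$. Fix $j\in[N]$, put $\eta=\eta_j$, and define

$$M(y)=\sum_{i=1}^N\frac{\langle y_i,\mathbf 1\rangle}{\eta_i},\qquad \Psi(u,y)=M(y)-\frac{\langle u,\log y_j\rangle}{\eta}.$$

Let $m=M(y_1)=\sum_i2^i\le4\sqrt K$. We follow $\Psi$ through one episode.

*Projection.* By validity, the array with $u_k$ in piece $j$ and zeros elsewhere is feasible in (2). The derivative of the objective at $x_k$ toward this array is therefore nonnegative. In particular, $x_{k,j}$ is positive wherever $u_k$ is, since otherwise that derivative would be $-\infty$. Writing out the derivative and using $a\log(a/b)\ge a-b$ gives

$$\frac1\eta\Big\langle u_k,\log\frac{x_{k,j}}{y_{k,j}}\Big\rangle\ \ge\ \sum_i\frac1{\eta_i}\Big\langle x_{k,i},\log\frac{x_{k,i}}{y_{k,i}}\Big\rangle\ \ge\ M(x_k)-M(y_k).$$

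Equivalently,

$$\Psi(u_k,x_k)\le\Psi(u_k,y_k).\tag{4}$$

*Loss.* The step sizes in (3) cancel the weights in $M$, so

$$M(y_{k+1})=M(x_k)-\langle\hat q_k,\ell_k\rangle+m/K.$$

Since $\log(1-t)\ge-t-t^2$ on $[0,\frac12]$, we also have $\log y_{k+1,j}\ge\log x_{k,j}-\eta\ell_k-\eta^2\mathbf 1$. As $u_k$ has total mass $H$,

$$\Psi(u_k,y_{k+1})\le\Psi(u_k,x_k)-\langle\hat q_k-u_k,\ell_k\rangle+\eta H+m/K.\tag{5}$$

*Comparator.* Because $0\le x_{k,j}\le\hat q_k\le\mathbf 1$, the entries of $y_{k+1,j}$ lie in $[1/(nK),2]$. Their logarithms have absolute value at most $\log(nK)$, so

$$\Psi(u_{k+1},y_{k+1})\le\Psi(u_k,y_{k+1})+\frac{\log(nK)}\eta\|u_{k+1}-u_k\|_1.\tag{6}$$

Now add (4), (5) and (6) over $k$. The potential starts at $m+(H\log n)/\eta$. It ends nonnegative, because $a\log b\le b$ for $a\in[0,1]$ and $b>0$. Hence, for every $\eta\in\{\eta_1,\dots,\eta_N\}$,

$$\sum_{k=1}^K\langle\hat q_k-u_k,\ell_k\rangle\le8\sqrt K+\eta T+\frac C\eta.$$

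Let $\eta^*=\sqrt{C/T}$, so that $\eta^*\ge K^{-1/2}\ge\eta_N$. If $\eta^*\ge1$, the left side is at most $T\le\sqrt{TC}$. Otherwise some $\eta_j$ lies in $[\eta^*/2,\eta^*]$, and for this choice the right side is at most $8\sqrt K+3\sqrt{TC}\le11\sqrt{TC}$. ∎

**Remark 1 (Theorem 1 gives (1)).** LZZ restrict every coordinate of the occupancy measure to be at least $\alpha=T^{-2}$. Their learner is thus defined only if $n\alpha\le H$, and then $nK\le T^3$. So throughout their range of parameters,

$$C=\mathcal O\big(H\log(S^2A)+\bar P_K\log T\big).$$

They assume that the clipped part of $\Delta(\mathbb P)$ lies in every decision set. If that part is nonempty, each of its elements determines $\mathbb P$, so $\mathbb P\in\mathcal P_k$ and our hypothesis holds. If it is empty, their assumption is vacuous and must be read as $\mathbb P\in\mathcal P_k$, as in Li, Zhao, and Zhou (2024b, Lemma 1).

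**Remark 2 (why the learner must change).** Take $H=2$, two actions and two middle states. Let both actions reach one of the middle states with probability $2\alpha$, and let $\mathcal P_k=\{\mathbb P\}$. The clipped set contains the occupancy measure of the uniform policy, and all its elements are uniform at the initial state. Give one initial action loss $1$ and everything else loss $0$. The clipped learner then has regret $K/2$, although $\bar P_K=0$ and $\hat q_k=q_k$ for $k\ge2$. Algorithm 1 avoids this because it bounds only the unprojected array $y_k$ from below.

## A Common Transition Estimator

It remains to construct valid sets and to bound $\sum_k\|q_k-\hat q_k\|_1$. We use three classical facts (Hoeffding 1963; Azuma 1967; Ville 1939).

- *Hoeffding's lemma.* A centered variable $X$ confined to an interval of length $c$ satisfies $\mathbb Ee^X\le e^{c^2/8}$.
- *Azuma–Hoeffding.* Adapted variables $X_k\in[0,c]$ satisfy $\sum_{k\le K}(\mathbb E[X_k\mid\text{past}]-X_k)\le c\sqrt{K\log(1/\delta)/2}$ with probability at least $1-\delta$.
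- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

All three classes have the following form. The state-action pairs are partitioned into $G$ blocks, each inside one layer. Each block has an unknown vector $\theta$ with $\|\theta\|_2\le1$, and known matrices $\Phi(s,a)$, such that

$$\mathbb P(\cdot|s,a)=\Phi(s,a)\,\theta\quad\text{for all $(s,a)$ in the block.}$$

Fix a block. If episode $k$ visits it at $(s,a)$, let $\Phi_k=\Phi(s,a)$ and let $z_k$ be the indicator vector of the next state. Otherwise set both to zero. Define

$$\Lambda_k=I+\sum_{t<k}\Phi_t^\top\Phi_t,\qquad\hat\theta_k=\Lambda_k^{-1}\sum_{t<k}\Phi_t^\top z_t,\qquad w_k=\big\|\Phi_k\Lambda_{k+1}^{-1/2}\big\|_{\rm op}.$$

Let $\Gamma$ be a known constant with $\sum_kw_k^2\le\Gamma$ for every block and every run. Set

$$\beta^2=1+2\Gamma+\log(2G/\zeta),$$

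and write $\|v\|_\Lambda^2=v^\top\Lambda v$.

**Lemma 1.** *With probability at least $1-\zeta/2$, we have $\|\hat\theta_k-\theta\|_{\Lambda_k}\le\beta$ for all blocks and all $k\in[K]$.*

*Proof.* Put $\varepsilon_k=z_k-\Phi_k\theta$ and $r_k=\Lambda_k(\hat\theta_k-\theta)$. Then $r_1=-\theta$ and $r_{k+1}=r_k+\Phi_k^\top\varepsilon_k$. Also $\|\varepsilon_k\|_2^2\le2$, since two probability vectors are at squared distance at most $2$.

We must bound $Z_k=\|r_k\|_{\Lambda_k^{-1}}^2$. With $v=\Lambda_{k+1}^{-1}r_k$ and $f_k=\Phi_kv$, completing the square gives

$$\|r_k\|^2_{\Lambda_{k+1}^{-1}}=2\langle v,r_k\rangle-\|v\|_{\Lambda_k}^2-\|f_k\|_2^2\le Z_k-\|f_k\|_2^2.$$

Expanding $Z_{k+1}=\|r_k+\Phi_k^\top\varepsilon_k\|^2_{\Lambda_{k+1}^{-1}}$, we obtain

$$Z_{k+1}\le Z_k+D_k+2w_k^2,\qquad D_k=2\langle f_k,\varepsilon_k\rangle-\|f_k\|_2^2.$$

Condition on the history just before the transition out of the block's layer. Then $f_k$ is fixed, and $2\langle f_k,\varepsilon_k\rangle$ is centered. Its range has length at most $2(\max f_k-\min f_k)\le\sqrt8\,\|f_k\|_2$. By Hoeffding's lemma, $\exp(\sum_{t\le k}D_t)$ is a supermartingale.

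By Ville's inequality, all partial sums of the $D_t$ are at most $\log(2G/\zeta)$, except with probability $\zeta/(2G)$. Since $Z_1\le1$, this gives $Z_k\le\beta^2$ for all $k$. A union bound over the blocks finishes the proof. ∎

Let $\mathcal C_k(s,a)$ be the set of probability vectors of the form $\Phi(s,a)\theta'$ with $\|\theta'-\hat\theta_k\|_{\Lambda_k}\le\beta$. If there are none, let it be the whole simplex. The estimator returns

$$\mathcal Q_k=\big\{q\in\Delta:\ q(s,a,\cdot)\in q(s,a)\,\mathcal C_k(s,a)\text{ for all }(s,a)\big\}.\tag{7}$$

Each constraint places $q(s,a,\cdot)$ in the cone over a nonempty compact convex subset of the simplex. Thus $\mathcal Q_k$ is nonempty, closed and convex.

Write $w_{k,h}$ for the value of $w_k$ in the block visited at step $h$ of episode $k$, and put

$$W=\sum_{k,h}\sqrt{S_{h+1}}\,w_{k,h}.$$

**Lemma 2.** *Run Algorithm 1 with the sets (7). With probability at least $1-\zeta$, all these sets are valid and*

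$$\sum_{k=1}^K\|q_k-\hat q_k\|_1\le3H\beta W+H^2\sqrt{2K\log(2/\zeta)}.$$

*Proof.* By (7), $\hat q_k=q^{\hat{\mathbb P}_k,\pi_k}$ for a kernel $\hat{\mathbb P}_k$ that is fixed before episode $k$ and has rows in the sets $\mathcal C_k(s,a)$. Put

$$e_k(s,a)=\|\mathbb P(\cdot|s,a)-\hat{\mathbb P}_k(\cdot|s,a)\|_1,\qquad X_k=\sum_he_k(s_{k,h},a_{k,h})\in[0,2H].$$

Let $b_h$ be the contribution of layer $h$ to $\|q_k-\hat q_k\|_1$. Both measures use the same policy, so $b_h$ is also the $\ell_1$ distance between their state distributions in that layer. Stochastic kernels do not increase $\ell_1$ distance. Hence $b_1=0$ and

$$b_{h+1}\le b_h+\sum_{s\in\mathcal S_h,\,a}q_k(s,a)\,e_k(s,a).$$

It follows that $\|q_k-\hat q_k\|_1\le H\,\mathbb E[X_k\mid\text{past}]$. By Azuma–Hoeffding, with probability at least $1-\zeta/2$,

$$\sum_k\|q_k-\hat q_k\|_1\le H\sum_kX_k+H^2\sqrt{2K\log(2/\zeta)}.$$

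On the event of Lemma 1, each $\mathcal C_k(s,a)$ contains the true row, so the sets are valid. At a visited pair, the row of $\hat{\mathbb P}_k$ is then $\Phi_k\theta'$ with $\|\theta'-\theta\|_{\Lambda_k}\le2\beta$. Both $\Phi_k\theta'$ and $\Phi_k\theta$ are probability vectors, so

$$\|\theta'-\theta\|_{\Lambda_{k+1}}^2=\|\theta'-\theta\|_{\Lambda_k}^2+\|\Phi_k(\theta'-\theta)\|_2^2\le4\beta^2+2\le9\beta^2.$$

Therefore $\|\Phi_k(\theta'-\theta)\|_2\le3\beta w_{k,h}$. Passing to the $\ell_1$ norm costs a factor $\sqrt{S_{h+1}}$, which gives $\sum_kX_k\le3\beta W$. ∎

Each class now requires only a choice of blocks and bounds on $\Gamma$ and $W$. In the theorems below, $\sqrt{TC}$ has the order of the last term of (1), by Remark 1.

## The Tabular MDP Case

Make each state-action pair its own block, with $\Phi(s,a)=I$ and $\theta=\mathbb P(\cdot|s,a)$. Take $\Gamma=\log(1+K)$.

**Theorem 2.** *With probability at least $1-\zeta$, Algorithm 1 with the sets (7) satisfies, for all compared policies,*

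$$\text{D-Reg}_K=\mathcal O\Big(S\sqrt{HAT\log(SAT/\zeta)}+\sqrt{TC}\Big).$$

*Proof.* At the $t$-th visit to a pair, $w_k=(t+1)^{-1/2}$. This justifies the choice of $\Gamma$, and $G\le SA$ gives $\beta^2=\mathcal O(\log(SAK/\zeta))$.

A pair visited $t$ times contributes at most $2\sqrt t$ to $\sum_kw_{k,h}$. Each layer receives $K$ visits in total, so Cauchy–Schwarz gives

$$W\le2\sum_h\sqrt{S_hS_{h+1}AK}\le2S\sqrt{AK}.$$

Apply Lemma 2 and Theorem 1, using $H<S$. ∎

**Remark 3.** This is the bound in Theorem 2 of LZZ.

## The Linear MDP Case

**Definition 1.** In a linear MDP, $\mathbb P(\cdot|s,a)=\mu_h\phi(s,a)$ for $s\in\mathcal S_h$. The features $\phi(s,a)\in\mathbb R^d$ are known and have norm at most $1$. The unknown matrix $\mu_h\in\mathbb R^{S_{h+1}\times d}$ satisfies $\|v^\top\mu_h\|_2\le B$ whenever $\|v\|_\infty\le1$, where $B\ge1$.

We need the standard elliptical potential bound (see Abbasi-Yadkori, Pál, and Szepesvári 2011), and include its proof.

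**Lemma 3.** *Let $F_1,\dots,F_K$ be matrices with $d$ columns and $\|F_k\|_{\rm F}^2\le c$. Put $V_k=I+\sum_{t<k}F_t^\top F_t$. Then*

$$\sum_k\|F_kV_{k+1}^{-1/2}\|_{\rm op}^2\le d\log(1+cK).$$

*Proof.* Bound the operator norm by the Frobenius norm, and apply $1-t\le-\log t$ to eigenvalues. The $k$-th term is then at most

$$\operatorname{tr}\big(I-V_{k+1}^{-1/2}V_kV_{k+1}^{-1/2}\big)\le\log\det V_{k+1}-\log\det V_k.$$

Sum over $k$ and use $V_{K+1}\preceq(1+cK)I$. ∎

Make each layer a block. Let $\theta$ list the rows of $\mu_h/B$, and let $\Phi(s,a)=I\otimes B\phi(s,a)^\top$. Averaging over uniform sign vectors $v$ gives $\|\mu_h\|_{\rm F}^2=\mathbb E\|v^\top\mu_h\|_2^2\le B^2$, so $\|\theta\|_2\le1$. Take $\Gamma=d\log(1+B^2SK)$.

**Theorem 3.** *In a linear MDP, with probability at least $1-\zeta$, Algorithm 1 with the sets (7) satisfies, for all compared policies,*

$$\text{D-Reg}_K=\mathcal O\Big(d\sqrt{H^3SK}\,\log(BSK/\zeta)+\sqrt{TC}\Big).\tag{8}$$

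*Proof.* In layer $h$, take $F_k=B\phi(s_{k,h},a_{k,h})^\top$. Then $\Lambda_k=I\otimes V_k$ and $w_k=\|F_kV_{k+1}^{-1/2}\|_{\rm op}$, so Lemma 3 justifies the choice of $\Gamma$.

Both $\Gamma$ and $\beta^2$ are $\mathcal O(d\log(BSK/\zeta))$. By Cauchy–Schwarz,

$$W\le\sum_h\sqrt{S_{h+1}K\Gamma}\le\sqrt{HSK\Gamma}.$$

Apply Lemma 2 and Theorem 1, using $H<S$. ∎

## The Linear Mixture MDP Case

**Definition 2.** In a linear mixture MDP, $\mathbb P(s'|s,a)=\phi(s'|s,a)^\top\theta_h^*$ for $s\in\mathcal S_h$. The features $\phi(s'|s,a)\in\mathbb R^d$ are known and have norm at most $1$. The unknown vector satisfies $\|\theta_h^*\|_2\le B$, where $B\ge1$.

Again make each layer a block and take $\Gamma=d\log(1+B^2SK)$. Let $\theta=\theta_h^*/B$, and let $\Phi(s,a)$ have rows $B\phi(s'|s,a)^\top$.

**Theorem 4.** *The guarantee of Theorem 3 also holds in a linear mixture MDP.*

*Proof.* Lemma 3 with $F_k=\Phi_k$ and $c=B^2S$ justifies the choice of $\Gamma$. The second paragraph of the proof of Theorem 3 then applies unchanged. ∎

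**Remark 4.** Theorems 4 and 6 of LZZ have first term $dHS\sqrt K\log(K/\zeta)$, with no displayed dependence on $B$. We obtain this form with an absolute constant, because the learner can always arrange $B=d$.

To do so, choose among the features of each layer a basis of their span with maximal volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every feature has coordinates in $[-1,1]$ in this basis. Use these coordinates, divided by $\sqrt d$, as the new features. The columns of the new $\mu_h$ are $\sqrt d$ times probability vectors, and the entries of the new $\theta_h^*$ are $\sqrt d$ times probabilities. Hence $B=d$ is admissible in both definitions.

If $dS>\sqrt K$, their bound follows from $\text{D-Reg}_K\le T$. Otherwise $\log(dSK/\zeta)\le\frac32\log(K/\zeta)$, and their bound follows from (8) because $\sqrt{H^3S}\le HS$. In this range our first term is smaller than theirs by a factor of order $\sqrt{S/H}$.

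## Conclusion and Future Work

Constraining only the sum of the iterates lets one potential handle both the moving comparator and the unknown step size. Together with one least-squares recursion, this gives the general guarantee of LZZ and all three of their upper bounds. Program (2) still has variables for every triple, so its size grows with the state space. It would be useful to know whether an equally short argument works for a method that updates policies locally.
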